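# How many columns force an extreme ray of ratio one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an integer matrix $S$ with $m\ge2$ rows and entries of absolute value at most $\Delta$, we ask how many columns guarantee that, after changing the signs of some columns, the cone $\{v \mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$ has an extreme ray whose nonzero entries are all equal. Such a ray has ratio 1, the best possible value in the minimum ratio cover problems of Freire et al. We show that $(m\Delta)^{O(\log m)}$ columns suffice and that $\Omega(m^{3/2}\Delta+m\Delta^2)$ columns can be necessary. If the ray may use at most $k$ columns, where $k\le m/\log m$ is even, the answer is $(k\Delta)^{\Theta(m/k)}$. If the signs are chosen at random, then in expectation all but $(m\Delta)^{O(\log m)}$ columns are covered by extreme rays of ratio 1. If the signs are prescribed, exponentially many columns do not suffice. Finally, for a uniformly random $\pm1$ matrix, the number of columns needed is $m^{3/2}$ up to logarithmic factors.

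**Keywords:** Extreme rays, elementary modes, circuits, Siegel's lemma.

## 1 Introduction

Given a matrix $S$, the *ratio* of a nonzero vector of the cone $\{v\mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$ is its largest entry divided by its smallest positive entry. In this paper, we ask when the size of $S$ alone forces an extreme ray of ratio 1.

In [6], A. S. Freire *et al.* use the ratio to measure the quality of the elementary modes of a metabolic network. Rows are metabolites, columns are reactions, and changing the sign of a column reverses a reaction. They distinguish the *local* ratio of a set of extreme rays, measured on each ray, from the *global* ratio, measured on their sum. For both, their NP-hardness proof concerns deciding whether the value 1 is attained.

Suppose that $S$ has $m$ rows, $n$ columns and integer entries in $[-\Delta,\Delta]$, and that we may choose the direction of each reaction. If $2^n>(n\Delta+1)^m$, two sets of columns have the same sum. Hence $O(m\log(m\Delta))$ columns force a vector of ratio 1. This is the pigeonhole argument behind Siegel's lemma (see [2] for its use on integer cones). However, the vector need not be extreme, and its decomposition into extreme rays can destroy its proportions. For $\Delta=1$, it is not evident that a subexponential number of columns forces an extreme ray of ratio 1. We show that quasi-polynomially many do.

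The opposite question has been studied. In [1], D. Dadush *et al.* show that a matrix with pairwise non-collinear columns, all of whose circuits have ratio at most $\kappa$, has $O(m^4\kappa)$ columns. Thus many non-collinear columns force a circuit of *large* ratio.

The closest work to ours is in additive combinatorics. In [11], I. Z. Ruzsa finds solutions of symmetric linear equations in distinct elements. In [4, 5], B. Frederickson and L. Yepremyan study *generic* solutions, which satisfy no further linear relation. In [5] they obtain bounds of the pigeonhole order for equations of fixed length $k$ over a fixed finite field, so we claim no novelty for that regime. Our question requires $k$ to grow with $m$, and the field to grow with $k$. A loss exponential in $k$ over the pigeonhole bound would then give a result exponential in $\sqrt m$ at best. Our main result is that the loss is at most $(k\Delta)^{O(\log k)}$.

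In Section 2, we state the problem formally. Sections 3 and 4 contain the upper and lower bounds. In Section 5, we turn to covers, under chosen, prescribed and random directions, and for random matrices.

## 2 Notation and definitions

Throughout, $m\ge2$ and $\Delta\ge1$ are integers and $\log$ has base 2. A matrix $S\in\mathbb Z^{m\times n}$ is *$\Delta$-bounded* if its entries lie in $[-\Delta,\Delta]$. We denote its columns by $a_1,\dots,a_n$ and put $\mathcal F(S)=\{v\in\mathbb R^n\mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$.

An *extreme ray* (ER) is a nonzero vector of $\mathcal F(S)$ whose support $sup(v)$ is minimal. Equivalently, the submatrix formed by the columns in $sup(v)$ has a one-dimensional kernel. In particular, $|sup(v)|\le m+1$. Following [6], we write $r(v)$ for the ratio of $v$. A *cover* of a set $R$ of columns is a finite set $C$ of ERs whose supports together contain $R$. Its *local ratio* is $\phi(C)=\max_{v\in C}r(v)$ and its *global ratio* is $\psi(C)=r(\sum_{v\in C}v)$.

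An *orientation* is a vector $\sigma\in\{\pm1\}^n$, and $S^\sigma$ is the matrix with columns $\sigma_ja_j$. A *unit circuit* of $S$ is a nonzero $v\in\{0,\pm1\}^n$ with $Sv=\mathbf 0$ whose support is minimal among all nonzero **real** vectors of the kernel. Its *size* is $|sup(v)|$. Up to scaling, the ERs of $\mathcal F(S^\sigma)$ of ratio 1 correspond exactly to the unit circuits that agree with $\sigma$ on their support.

**Problem 1.** For $k\ge2$, estimate the largest number $f_k(m,\Delta)$ of columns of a $\Delta$-bounded matrix with $m$ rows and no unit circuit of size at most $k$. In particular, estimate $f(m,\Delta)=f_{m+1}(m,\Delta)$, the largest number of columns when there is no unit circuit at all.

We also use $\omega_t=2^{-t}\binom{t}{\lfloor t/2\rfloor}$, the largest point probability of a sum of $t$ independent random signs. It satisfies the standard relations

$$\omega_{2i-1}=\omega_{2i}=\prod_{h=1}^{i}\frac{2h-1}{2h}\ge\frac1{\sqrt{4i}},\qquad \omega_t\le\frac1{\sqrt{t+1}}.\tag{1}$$

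## 3 An upper bound on the number of columns

**Theorem 1.** *For every even $k\ge2$,*
$$f_k(m,\Delta)\le(10k\Delta^2)^{m/k}\,(3k\Delta)^{2\log k}.$$
*In particular, $f(m,\Delta)\le\big(3(m+1)\Delta\big)^{2\log(m+1)+2}$.*

We count zero sums of signed columns and bound the degenerate ones by shorter sums. This general strategy appears in [11], and for cycles in graphs in [7]. Enumerating the possible extra relations over a finite field appears in [4]. Here we show that degeneracy at length $s$ forces many zero sums at length about $s/2$. The price of the enumeration is therefore paid only $\log k$ times.

Let $S$ be $\Delta$-bounded, with no unit circuit of size at most $k$. Then the $2n$ vectors $\pm a_j$ are nonzero and distinct. Choose a prime $p$ with $k\Delta<p\le2k\Delta$. A sum of at most $k$ of these vectors vanishes modulo $p$ only if it vanishes in $\mathbb Z^m$.

Let $x_1,x_2,\dots$ be independent and uniform on these $2n$ vectors. For $\xi\in\mathbb F_p^m$ and real $t>0$, define
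$$g(\xi)=\mathbb E\,e^{2\pi \mathrm i\langle\xi,x_1\rangle/p},\qquad M(t)=p^{-m}\sum_\xi|g(\xi)|^t .$$
The function $g$ is real by symmetry, and $M(t)>0$ because $g(\mathbf 0)=1$. By orthogonality of characters,
$$M(s)=\Pr[x_1+\dots+x_s=\mathbf 0]\quad\text{for even }s\le k.\tag{2}$$
In particular, $M(2)=1/(2n)$.

**Lemma 1.** *Let $s$ be even and let $c\in\mathbb F_p^s$ be nonconstant. Suppose that a most frequent entry of $c$ occurs $s-t$ times, and put $u=\min\{t,s/2\}$. Then*
$$\Pr\Big[\sum_i x_i\equiv\sum_i c_ix_i\equiv\mathbf 0\pmod p\Big]\le M(u)\,M(s-u).$$

*Proof.* Let $\xi,\eta$ be independent and uniform in $\mathbb F_p^m$. By orthogonality, the probability equals $\mathbb E\prod_i g(\xi+c_i\eta)$. It is thus at most $\mathbb E\prod_iY_i$, where $Y_i=|g(\xi+c_i\eta)|$. Each $Y_i$ is distributed as $|g(\xi)|$. If $c_i\ne c_j$, the map $(\xi,\eta)\mapsto(\xi+c_i\eta,\xi+c_j\eta)$ is a bijection, so $Y_i$ and $Y_j$ are independent.

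Assume first that $t\le s/2$, and order the indices so that the most frequent entry fills the last $s-t$ positions. The inequality of arithmetic and geometric means gives
$$\prod_iY_i\le Y_s^{\,s-t}\cdot\frac1t\sum_{i\le t}Y_i^{\,t}.$$
The right side has expectation $M(s-t)M(t)$.

Assume now that $t>s/2$, and order the indices so that equal entries are consecutive. Every entry occurs fewer than $s/2$ times, so $c_i\ne c_{i+s/2}$ for $i\le s/2$. The same inequality gives
$$\prod_iY_i\le\frac2s\sum_{i\le s/2}(Y_iY_{i+s/2})^{s/2}.$$
The right side has expectation $M(s/2)^2$. □

**Lemma 2.** *If $s$ is even and $4\le s\le k$, then $M(s)\le(2p^2)^{s/2}M(s/2)^2$.*

*Proof.* We first show that every outcome with $x_1+\dots+x_s=\mathbf 0$ satisfies $\sum_i c_ix_i\equiv\mathbf 0$ for some nonconstant $c\in\mathbb F_p^s$. Otherwise, the matrix $(x_1,\dots,x_s)$ has rank $s-1$ modulo $p$. Its real rank is at least as large, so its real kernel is spanned by the all-ones vector. Since $s>2$, the $x_i$ then come from distinct columns of $S$. They give a unit circuit of size $s$, which is excluded.

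By subtracting a constant vector from $c$, we may assume that 0 is a most frequent entry. We count such vectors according to the parameter $u$ of Lemma 1. For $u<s/2$ there are at most $\binom su p^u\le p^{2u}$ of them, because $s<p$. For $u=s/2$ there are at most $p^s=p^{2u}$. By (2) and Lemma 1,
$$M(s)\le\sum_{u=1}^{s/2}p^{2u}M(u)M(s-u).\tag{3}$$

Put $\lambda=2u/s\in(0,1]$. By Hölder's inequality,
$$M(u)\le M(s/2)^\lambda\qquad\text{and}\qquad M(s-u)\le M(s/2)^\lambda M(s)^{1-\lambda}.$$
Suppose that the lemma is false. Then
$$M(u)M(s-u)\le M(s)\left(\frac{M(s/2)^2}{M(s)}\right)^{2u/s}\le(2p^2)^{-u}M(s).$$
Now (3) gives $M(s)\le M(s)\sum_{u=1}^{s/2}2^{-u}<M(s)$, a contradiction. □

*Proof of Theorem 1.* Let $Q(t)=M(t)^{2/t}$, which is nondecreasing in $t$. For even $s$ with $4\le s\le k$, Lemma 2 gives
$$Q(s)\le2p^2\,Q(s/2)\le2p^2\,Q\big(2\lceil s/4\rceil\big).$$
Starting from $k$, the map $s\mapsto2\lceil s/4\rceil$ reaches 2 after $\lceil\log(k/2)\rceil\le\log k$ steps. Since $2p^2\le(3k\Delta)^2$, we obtain
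$$Q(k)\le\frac{(3k\Delta)^{2\log k}}{2n}.\tag{4}$$

It remains to bound $Q(k)$ from below. Let $Z=x_1+\dots+x_{k/2}$, and let $H$ denote entropy with natural logarithms. By (2), symmetry and Jensen's inequality,
$$M(k)=\sum_z\Pr[Z=z]^2\ge e^{-H(Z)}.$$
An integer random variable of variance $V$ has entropy at most $\frac12\ln\big(2\pi e(V+\frac1{12})\big)$. This follows by adding an independent uniform variable on $[0,1)$ and comparing with a Gaussian. Each coordinate of $Z$ has variance at most $k\Delta^2/2$, so subadditivity gives $H(Z)\le\frac m2\ln(10k\Delta^2)$. Hence $Q(k)\ge(10k\Delta^2)^{-m/k}$, and (4) yields the first bound.

For the second bound, take the even number $k\in\{m,m+1\}$, and use $f\le f_k$ and $10k\Delta^2\le(3k\Delta)^2$. □

## 4 Lower bounds on the number of columns

The next theorem shows that $O(m\log(m\Delta))$ columns, which force a vector of ratio 1, do not force an ER of ratio 1.

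**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for $2\le k\le m+1$,*
$$f_k(m,\Delta)\ge c_0\,k\,(k\Delta^2)^{m/(2k)}\qquad\text{and}\qquad f(m,\Delta)\ge c_0\,(m^{3/2}\Delta+m\Delta^2).$$

*Proof.* We begin with the usual first moment argument, as in coin weighing [3]. Choose the entries of $S$ independently in the form $\Delta y+z$, where $y\in\{-1,0\}$ and $z\in\{1,\dots,\Delta\}$ are independent and uniform. Fix $v\in\{0,\pm1\}^n$ with $t\ge1$ nonzero entries. A row is orthogonal to $v$ only if $\Delta$ divides $\sum_jv_jz_j$, which has probability $1/\Delta$. Given the $z_j$, the sum $\sum_jv_jy_j$ must then take a prescribed value, which has probability at most $\omega_t$.

By (1), the expected number of such vectors in the kernel with $t\le k$ is at most
$$\sum_{t=1}^k\binom nt2^t\big((t+1)\Delta^2\big)^{-m/2}\le\sum_{t=1}^k\left(\frac{2en}{\beta(t)}\right)^t,\tag{5}$$
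where $\beta(t)=t\big((t+1)\Delta^2\big)^{m/(2t)}$. For real $t\ge1$ we have
$$t\,(\ln\beta)'(t)=1-\frac m{2t}\left(\ln\big((t+1)\Delta^2\big)-\frac t{t+1}\right).$$
This is always at most 1, and it is at most 0 when $e^5\le t\le m+1$. Therefore $\beta(t)\ge e^{-5}\beta(k)$ for $1\le t\le k$, and (5) is less than 1 whenever $n\le\beta(k)/(4e^6)$. Together with $f_k\ge1$, this proves the first bound.

Next, consider the matrix with two rows whose columns are the integer pairs $(y,z)$ with $y$ odd, $1\le y\le\Delta$ and $|z|\le\Delta$. It has at least $\Delta^2$ columns, and no two are equal or opposite. A signed sum of one or three columns has an odd first coordinate. Since a unit circuit would have size at most 3, there is none. Place $\lfloor m/2\rfloor$ copies of this matrix along a diagonal, adding a zero row if $m$ is odd. Every minimal dependency lies in one block, so $f(m,\Delta)\ge\lfloor m/2\rfloor\Delta^2$.

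If $\Delta\ge\sqrt m$, this proves the second bound. If $\Delta<\sqrt m$, then $((m+1)\Delta^2)^{1/(2m+2)}\le2$, so the first bound with $k=m+1$ gives $f(m,\Delta)=\Omega(m^{3/2}\Delta)$. This again suffices. □

When $k\le m/\log m$, the exponent $2\log k$ in Theorem 1 is at most $2m/k$. Theorems 1 and 2 then agree up to a constant factor in the exponent.

**Corollary 1.** *For all sufficiently large $m$, all $\Delta\ge1$ and all even $k$ with $2\le k\le m/\log m$, we have $f_k(m,\Delta)=(k\Delta)^{\Theta(m/k)}$, with absolute implied constants.*

## 5 Covers of local ratio one

We now pass from a single ER to covers.

### 5.1 Chosen and prescribed orientations

**Corollary 2.** *Every $\Delta$-bounded matrix with $m$ rows has an orientation in which all but at most $f(m,\Delta)\le(m\Delta)^{O(\log m)}$ columns are covered by ERs with entries in $\{0,1\}$ and pairwise disjoint supports. If nonempty, this cover $C$ has $\phi(C)=\psi(C)=1$.*

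*Proof.* Take a maximal family of unit circuits with disjoint supports, and orient the columns to agree with them. The remaining columns contain no unit circuit. □

No such statement holds for every orientation, even when the global ratio is 1.

**Theorem 3.** *There is a 1-bounded matrix $S$ with $m$ rows and at least $3^{m/2}$ distinct columns such that the set of all columns has a cover of global ratio 1, while every ER of $\mathcal F(S)$ has ratio at least $2^{\lfloor m/2\rfloor-1}/m$.*

*Proof.* Let $L=\lfloor m/2\rfloor$. In $\mathbb Z^L$, put $b_0=-\sum_ie_i$ and $b_j=e_j-\sum_{i>j}e_i$ for $1\le j\le L$. Then $\sum_jy_jb_j=\mathbf 0$ if and only if $y_j=2^{j-1}y_0$ for all $j\ge1$.

Let $N=\lfloor3^{m-L}/2^{L-1}\rfloor\ge1$. Choose sets $W_j\subseteq\{0,\pm1\}^{m-L}$, closed under negation, with $|W_0|=N$ and $|W_j|=2^{j-1}N$ for $j\ge1$. The columns of $S$ are the vectors $(b_j,w)$ with $w\in W_j$, and we call $j$ their *type*. There are $2^LN\ge3^{m-L}$ columns, and their sum is zero. Writing the all-ones vector as a sum of ERs gives a cover of global ratio 1.

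Let $v$ be an ER, and let $y_j$ be the sum of its entries of type $j$. Then $y_L=2^{L-1}y_0>0$. At most $m$ positive entries have type $L$, so one of them is at least $2^{L-1}y_0/m$. A positive entry of type 0 is at most $y_0$. □

### 5.2 Random orientations

For a finite set $X$, let $X_\theta$ contain each element independently with probability $\theta$. We say that a set *captures* a family $\mathcal H$ if it contains a member of $\mathcal H$. In [10, Theorem 1.1], J. Park and H. T. Pham prove the Kahn–Kalai conjecture, which we use in the following form.

**Theorem 4 ([10]).** *There is an absolute constant $K\ge1$ with the following property. Let $\mathcal H$ be a family of subsets of $X$ of size at most $\ell$, where $\ell\ge2$. If $X_\theta$ captures $\mathcal H$ with probability less than $1/2$, then there is a family $\mathcal G$ such that every member of $\mathcal H$ captures $\mathcal G$ and*
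$$\sum_{G\in\mathcal G}\left(\frac{\theta}{K\log\ell}\right)^{|G|}\le\frac12 .$$

**Theorem 5.** *Let $S$ be $\Delta$-bounded with $m$ rows, and let $\sigma$ be a uniformly random orientation. The expected number of columns covered by no ER of $\mathcal F(S^\sigma)$ of ratio 1 is at most*
$$16K\,f(m,\Delta)\log(m+1)\le(m\Delta)^{O(\log m)}.$$

The bound does not depend on $n$. By the definition of $f$, its left side is optimal up to a factor $O(\log m)$.

*Proof.* Let $X=\{1,\dots,n\}\times\{\pm1\}$ and $\Sigma=\{(i,\sigma_i)\mid1\le i\le n\}$. For a column $j$, let $\mathcal H_j$ consist of the sets $\{(i,v_i)\mid i\in sup(v)\setminus\{j\}\}$, where $v$ is a unit circuit with $v_j=1$. Let $\varepsilon_j$ be the probability that no ER of ratio 1 covers $j$. By the symmetry $v\mapsto-v$, this is the probability that $\Sigma$ does not capture $\mathcal H_j$.

The set $\Sigma$ is at least as likely to capture $\mathcal H_j$ as $X_{1/2}$ is. To see this, we change the sampling rule one column $i$ at a time, as in [8]. Fix the outcome on the other columns, and suppose that capture still depends on column $i$. No member of $\mathcal H_j$ contains both $(i,1)$ and $(i,-1)$, so there are two cases. If one specified element of this pair is needed, both rules succeed with probability $1/2$. If either element suffices, the probability increases from $3/4$ to 1.

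For an integer $t\ge1$, let $U_t=\{j\mid\varepsilon_j>2^{-t}\}$, and take $j\in U_t$. The union of $t$ independent copies of $X_{1/(2t)}$ is stochastically dominated by $X_{1/2}$. Hence $X_{1/(2t)}$ captures $\mathcal H_j$ with probability less than $1/2$. Put $q=1/(2tK\log(m+1))$. Theorem 4 gives a family $\mathcal G_j$, captured by every member of $\mathcal H_j$, with $\sum_{G\in\mathcal G_j}q^{|G|}\le1/2$. We discard the sets of $\mathcal G_j$ that lie in no member of $\mathcal H_j$. Each remaining $G$ involves $|G|$ distinct columns, all different from $j$.

Choose $W\subseteq U_t$ by keeping each column independently with probability $q$. Call $j\in W$ *bad* if $W$ contains all the columns involved in some $G\in\mathcal G_j$. Given that $j\in W$, this has probability at most $1/2$. Every column of a unit circuit supported in $W$ is bad, so at most $f(m,\Delta)$ columns of $W$ are not bad. Taking expectations gives $q|U_t|/2\le f(m,\Delta)$. Therefore
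$$\sum_j\varepsilon_j\le\sum_{t\ge1}2^{1-t}|U_t|\le4K f(m,\Delta)\log(m+1)\sum_{t\ge1}t\,2^{1-t}.$$
The last sum equals 4. □

### 5.3 Random matrices

For typical matrices, the exponent $3/2$ of Theorem 2 is the correct one, and no column has to be reversed.

**Theorem 6.** *Let $S$ be uniform in $\{\pm1\}^{m\times n}$ and let $m\to\infty$. If $n=o(m^{3/2})$, then with probability $1-o(1)$ no ER of $\mathcal F(S)$ has ratio 1. If $n\ge c_1m^{3/2}\log^2m$, for a suitable absolute constant $c_1$, then with probability $1-o(1)$ the set of all columns has a cover of local ratio 1.*

*Proof.* The bound (5), with $\Delta=1$ and $k=m+1$, also holds for random signs. Since $\beta(t)=\Omega(m^{3/2})$ for $1\le t\le m+1$, the first claim follows.

For the second claim, let $s$ be the largest even integer not exceeding $m-\sqrt m$. Fix $a\in X=\{\pm1\}^m$. Let $\mathcal H$ consist of the sets of $s-1$ vectors of $X$ that form, together with $a$, a matrix whose kernel is spanned by the all-ones vector $\mathbf 1$. Draw $x_2,\dots,x_s$ uniformly from $X$, conditioned on $a+x_2+\dots+x_s=\mathbf 0$, and let $T=\{x_2,\dots,x_s\}$.

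We first show that $T\in\mathcal H$ with probability at least $1/2$. The rows of $(a,x_2,\dots,x_s)$ are independent and, up to sign, uniform among the $2^s\omega_s$ sign vectors of $\mathbf 1^\perp\subset\mathbb R^s$. Let $V$ be a subspace of codimension $d\ge1$ in $\mathbf 1^\perp$. As observed in [9], $V$ contains at most $2^{\dim V}$ sign vectors. Thus a row lies in $V$ with probability at most $2^{-d}/\omega_s$.

This probability is also at most $3/4$. Indeed, $V$ is orthogonal to a vector $c$ with $c_i\ne c_j$ for some $i,j$. Entries $i$ and $j$ of a uniform sign vector of $\mathbf 1^\perp$ differ with probability at least $1/2$, and exchanging them then changes the product with $c$.

Consequently, in an infinite sequence of such rows, the expected number that fail to increase the rank before $\mathbf 1^\perp$ is spanned is at most $4\sum_{d\ge1}\min\{1,2^{-d}/\omega_s\}=O(\log m)$. We have at least $\sqrt m$ spare rows, so Markov's inequality gives $\Pr[T\in\mathcal H]\ge1/2$ for large $m$.

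Next, let $G\subseteq X$ have size $j$, with $1\le j\le s-1$. The conditioning event has probability $\omega_s^m$, so
$$\Pr[G\subseteq T]\le s^j\,2^{-mj}\,(\omega_{s-1-j}/\omega_s)^m .$$
By (1), the quotient $\omega_{s-1-j}/\omega_s$ is the product of the $\lceil j/2\rceil$ smallest of the numbers $2h/(2h-1)$, $1\le h\le s/2$. The product of all these numbers is at most $\sqrt{2s}$. If $j\le s/4$, each selected factor is at most $1+2/s$, so the $m$-th power of the quotient is $e^{O(j)}$. If $j>s/4$, that power is at most $(2s)^{m(j+1)/(2s)}=\big(O(\sqrt m)\big)^j$, because $m/s=1+O(m^{-1/2})$. Thus
$$\Pr[G\subseteq T]\le\lambda^{|G|}\quad\text{for all }G\subseteq X,\qquad\text{where }\lambda=O(m^{3/2}2^{-m}).$$

If every member of $\mathcal H$ captures a family $\mathcal G$, it follows that $\sum_{G\in\mathcal G}\lambda^{|G|}\ge1/2$, and hence $\sum_{G\in\mathcal G}(2\lambda)^{|G|}\ge1$. By Theorem 4, $X_\theta$ captures $\mathcal H$ with probability at least $1/2$ for $\theta=2K\lambda\log m=o(1)$.

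The set $X_\theta$ can be generated by a Poisson number of independent uniform draws, with mean $-2^m\ln(1-\theta)\le2^{m+1}\theta$. By Markov's inequality, $N=\lceil2^{m+3}\theta\rceil=O(m^{3/2}\log m)$ draws therefore capture $\mathcal H$ with probability at least $1/4$.

Finally, fix a column of $S$, condition on its value $a$, and split the other columns into groups of $N$. A group that captures $\mathcal H$ gives an ER of ratio 1 covering the fixed column. The probability that some column has no such ER is at most $n\,(3/4)^{\lfloor(n-1)/N\rfloor}$. This is $o(1)$ if $c_1$ is large enough. □

## 6 Conclusion and future work

We showed that an integer matrix with bounded entries and quasi-polynomially many columns has an ER of ratio 1 in some orientation. Under a random orientation, such ERs cover all but quasi-polynomially many columns in expectation. The proofs do not give a polynomial time algorithm for finding these ERs, and the worst-case bounds far exceed the sizes of the networks tested in [6].

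We have not determined the order of $f(m,\Delta)$. For $\Delta=1$, it lies between $\Omega(m^{3/2})$ and $m^{O(\log m)}$, and we conjecture that it is polynomial. The superpolynomial factor comes only from applying Lemma 2 at $\log k$ different lengths. Showing that its loss cannot accumulate over all these lengths would settle the conjecture, and Theorem 5 would carry the improvement over to covers.
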